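\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Proportion of Recovery Balanced\\ Sparse Paving Matroids of Fixed Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A matroid is recovery balanced if, under uniform sampling with replacement, all its elements take the same expected time to be spanned. Bar-Lev, L\'opez, Matthews and Salizzoni showed that, for large $n$, at most a fraction $4/n$ of the sparse paving matroids of rank $0<k<n$ on $n$ elements have this property. We determine how far their bound can be improved in each fixed rank $k\ge3$: the true fraction is $n^{-(k-2-1/k)n/2}$, up to a factor $\ee^{O(n)}$ in either direction. The lower bound holds for all large $n$, with no divisibility condition. Its main ingredient is an asymptotic formula for the variance of the difference of two degrees in a uniformly random independent set of the Johnson graph $J(n,k)$, with $k$ fixed.
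\end{abstract}

\section{Introduction}
In DNA-based storage, encoded symbols are read at random, and the cost of a request is the number of reads needed to serve it~\cite{cover}. For requests consisting of one symbol, Gruica et al.~\cite{gruica} singled out the \emph{recovery balanced} codes, in which all coordinates have the same expected cost. With systematic encoding, such codes perform exactly as well as uncoded storage.

Bar-Lev, L\'opez, Matthews and Salizzoni~\cite{source} extended recovery balance to matroids and asked how often it occurs. Let $\beta(n,k)$ be the proportion of recovery balanced matroids among the sparse paving matroids of rank $k$ on $\{1,\dots,n\}$. They identified $\beta(n,k)$ with the probability that a uniformly random independent set of the Johnson graph $J(n,k)$ is regular, and bounded this probability by $4/n$ for $0<k<n$ and large $n$~\cite[Theorem~4]{source}. They gave no lower bound. For $k=1$ the probability is $1/(n+1)$, so any substantial improvement must depend on the rank.

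For fixed $k$, these independent sets are partial Steiner systems. Their number was estimated by van der Hofstad, Pendavingh and van der Pol~\cite{hpp}. Lee~\cite{lee26} recently found the next term of its logarithm, and showed that a given $(k-1)$-set is uncovered with probability $(1+o(1))n^{-1/k}$. The error in that logarithm is $o(n^{k-1-1/k})$, which is too large to detect regularity. The local recursion that describes random matchings in graphs~\cite{kahnkim} is unstable for $k\ge3$~\cite{lee24}.

In this paper, we prove that for every fixed $k\ge3$ there are constants $c_k,C_k>0$ such that, for all large $n$,
\begin{equation}\label{eq:main}
 c_k^{\,n}\,n^{-(k-2-1/k)n/2}\;\le\;\beta(n,k)\;\le\;C_k^{\,n}\,n^{-(k-2-1/k)n/2}.
\end{equation}
Thus, up to factors $\ee^{O(n)}$, the proportions in ranks $3$, $4$ and $5$ are $n^{-n/3}$, $n^{-7n/8}$ and $n^{-7n/5}$. The same holds in corank $k$.

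The lower bound requires the exact order of the fluctuations of the degrees. We obtain it from a Bochner-type identity~\cite{kl,bcdp}, which has been applied to positive definite interactions in~\cite{kko}. Used directly, the identity covers the weighted models of fugacity at most $1/(k-1)$; the same threshold appears in the mixing criterion of~\cite[Theorem~1.2]{cccyz}. The uniform measure has fugacity $1$. To reach it, we lower the fugacity only on the $k$-sets avoiding two given points, and then sum these sets out. The resulting measure is still symmetric in the two points, and its effective fugacity tends to zero.

Section~\ref{sec:def} sets up the model, and Section~\ref{sec:low} studies it at small fugacity. Section~\ref{sec:deg} determines the degree fluctuations under the uniform measure. Section~\ref{sec:main} proves~\eqref{eq:main}.

\section{Notation and Definitions}\label{sec:def}
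We fix $k\ge3$, take $n$ sufficiently large, and put
\[
 p=n^{-1/k},\qquad \sigma^2=n^{k-2}p,\qquad \theta=1/k,\qquad D=\theta^{k-1}n.
\]
Unless stated otherwise, implied constants and the positive constants $c,C$ depend only on $k$. We write $A+x$ and $A-x$ for adding and removing an element.

\subsection{Packings and Recovery Balance}
Subsets of $[n]=\{1,\dots,n\}$ of sizes $k$, $k-1$ and $k-2$ are called \emph{blocks}, \emph{faces} and \emph{ridges}. The set of faces of a block $e$ is $\partial e$, and $\partial P=\bigcup_{e\in P}\partial e$. Two blocks share at most one face, and they are adjacent in $J(n,k)$ when they share one. A \emph{packing} is an independent set $P$ of $J(n,k)$. Its degree vector $d$ is given by $d_i=|\{e\in P:i\in e\}|$, and $P$ is \emph{regular} if $d$ is constant. For a set $T$ of faces, $\Delta(T)$ is the largest number of its members that contain a common ridge.

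The next statement is all that we need about matroids.

\begin{proposition}[{\cite{bpp}, \cite[Corollary~1]{source}}]\label{prop:dict}
Let $2\le k\le n-2$. Taking the dependent $k$-sets is a bijection from the sparse paving matroids of rank $k$ on $[n]$ to the packings. A matroid is recovery balanced exactly when its packing is regular.
\end{proposition}

\subsection{Weighted Packings}
A \emph{host} is a set $S$ of faces. Let $K(S)=\{e:\partial e\subseteq S\}$. The model on $S$ with \emph{fugacity} $\lambda$ gives each packing $P\subseteq K(S)$ probability $\lambda^{|P|}/Z(S)$, where $Z(S)$ is the normalizing sum. The \emph{leave} is $U=S\setminus\partial P$, and $X_v$ is the indicator of $v\in U$. For $T\subseteq S$, set
\[
 \rho_S(T)=\Prb(T\subseteq U)=Z(S\setminus T)/Z(S),\qquad r_S(v)=\rho_S(\{v\}).
\]
We write $r_v$ when the host is clear. Conditioning on $T\subseteq U$ gives the model on $S\setminus T$. Since $v$ is covered at most once,
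\begin{equation}\label{eq:rec}
 1=r_S(v)+\lambda\sum_{e\in K(S),\,e\supset v}\rho_S(\partial e).
\end{equation}

We pass from the uniform measure to these models by \emph{thinning}, as in the field dynamics of~\cite{cfyz}. Delete each block of a uniformly random packing $P$ independently with probability $\theta$. Let $P'$ consist of the surviving blocks, and let $S'$ be the set of faces outside $\partial P'$. By Bayes' rule, given $P'$, the packing $P\setminus P'$ follows the model on $S'$ with fugacity $\theta$.

\begin{definition}[{cf.~\cite{keevash}}]
A host $S$ is \emph{$\delta$-typical} if, for every set $\mathcal R$ of at most $2k$ ridges, the number of points $y$ with $R+y\in S$ for all $R\in\mathcal R$ is $(\theta^{|\mathcal R|}\pm\delta)n$.
\end{definition}

In that case each face of $S$ lies in $(1+O(\delta))D$ blocks of $K(S)$. Adding or removing a set $T$ of faces increases the required $\delta$ by at most $2k\Delta(T)/n$.

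\section{Packings at small fugacity}\label{sec:low}
Let $\mu$ be a probability measure whose support is a downward closed family of subsets of a finite set. For $P$ in the support and distinct $e,f\notin P$, put
\[
 w_e=\mu(P+e)/\mu(P),\qquad w_{ef}=\mu(P+e+f)/\mu(P).
\]
All other $w_e,w_{ef}$ are zero, and terms of weight zero are omitted from sums. For a function $L$, let $\nabla_eL=L(P+e)-L(P)$. For a real vector $g=(g_e)$, define
\[
 Q_P(g)=\sum_ew_eg_e^2+\Big(\sum_ew_eg_e\Big)^2-\sum_{e,f}w_{ef}g_eg_f,\qquad
 \Psi_P(g)=2\sum_ew_eg_e\nabla_eL-Q_P(g).
\]
We use the Bochner argument of~\cite{kl,bcdp} in the following form.

\begin{lemma}\label{lem:boch}
If $\Psi_P(g)\le V(P)$ for all $P$ and $g$, then $\Var L\le\E V$. Moreover, $\Var L\ge\E\Psi_P(g)$ for every fixed vector $g$.
\end{lemma}
\begin{IEEEproof}
Allow $g$ to depend on $P$, and write $\dv g=A-B$ with $A=\sum_{e\in P}g_e(P-e)$ and $B=\sum_ew_eg_e(P)$. Changing variables in the sums gives
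\begin{align*}
 \E[L\dv g]&=\E\sum w_eg_e\nabla_eL,\\
 \E A^2&=\E\sum w_eg_e^2+\E\sum w_{ef}\,g_e(P+f)g_f(P+e),\\
 \E AB&=\E\sum w_{ef}\,g_e(P)g_f(P+e).
\end{align*}
Hence $\E\dv g=0$ and $\E(\dv g)^2=\E Q_P(g)+\E\sum w_{ef}\nabla_fg_e\nabla_eg_f$. Therefore
\[
 \E\Psi_P(g)=\Var L-\E(L-\E L-\dv g)^2+\E\sum w_{ef}\nabla_fg_e\nabla_eg_f.
\]
For fixed $g$ the last term vanishes, which proves the second claim. The operator $\dv\nabla$ is self-adjoint and its kernel consists of the constants, so $\dv\nabla h=L-\E L$ has a solution $h$. For $g=\nabla h$ the middle term vanishes. The last term is nonnegative, because $\nabla_fg_e=\nabla_eg_f$. This proves the first claim.
\end{IEEEproof}

Apply this to a model on a host, allowing each block its own fugacity $\lambda_e$. Suppose that
\begin{equation}\label{eq:add}
 \nabla_eL=-\sum_{v\in\partial e}a_v\qquad\text{for all }e\in K(U),
\end{equation}
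where $a_v$ may depend on $P$. Put $G_v=\sum_{e\in K(U),\,e\supset v}\lambda_eg_e$. In $\sum_vG_v^2$, each ordered pair of adjacent blocks appears once and each diagonal term appears $k$ times. Consequently,
\begin{equation}\label{eq:psi}
 \Psi_P(g)=\sum_{v\in U}a_v^2-\sum_{v\in U}(a_v+G_v)^2-\sum_{e\in K(U)}\lambda_e\big(1-(k-1)\lambda_e\big)g_e^2.
\end{equation}
If all $\lambda_e\le1/(k-1)$, then Lemma~\ref{lem:boch} gives
\begin{equation}\label{eq:N}
 \mathcal N(L,a):=\E\sum_{v\in U}a_v^2-\Var L\ge0.
\end{equation}

\begin{lemma}\label{lem:any}
Let $S$ be any host and let $\lambda\le1/(k-1)$. Then:
\begin{enumerate}
\item[(a)] $\Var\sum a_vX_v\le\sum r_va_v^2$ for all $a\in\mathbb R^S$;
\item[(b)] $\rho_S(T)\le\ee^{|T|}\prod_{v\in T}r_v$ for all $T\subseteq S$;
\item[(c)] $|r_S(u)/r_{S-v}(u)-1|\le\sqrt{k\lambda r_S(u)}$ for distinct $u,v\in S$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
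Part (a) is a case of~\eqref{eq:N}.

For (b), let $\Phi(s)=\log\E\prod_{v\in T}(1+sX_v/r_v)$ for $s\ge0$. Reweighting the measure by this product only lowers fugacities. Under the reweighted measure,
\[
 \Phi''(s)=\Var\sum_{v\in T}\frac{X_v}{r_v+s}-\E\sum_{v\in T}\frac{X_v}{(r_v+s)^2}\le0
\]
by~\eqref{eq:N}. So $\Phi(1)\le\Phi'(0)=|T|$, which implies (b).

For (c), work in the model on $S-u$. Let $F$ count the blocks $e\supset u$ with $\partial e-u\subseteq U$, and let $a$ be the indicator of the faces, other than $u$, of these blocks. The sets $\partial e-u$ are disjoint, and a block of $K(S-u)$ has at most one face in each. Thus $(F,a)$ satisfies~\eqref{eq:add}, and $\mathcal N(F,a)\le k\E F$. The pair $(X_v,\mathbf 1_v)$ also satisfies~\eqref{eq:add}, with $\mathcal N=(\E X_v)^2$. Cauchy--Schwarz for the nonnegative quadratic form $\mathcal N$ yields
\[
 \big|\E[X_va_v]-\operatorname{Cov}(X_v,F)\big|\le\E X_v\sqrt{k\E F}.
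\]
Equivalently, $|\E F-\E[F-a_v\mid v\in U]|\le\sqrt{k\E F}$. By~\eqref{eq:rec},
\[
 1/r_S(u)=1+\lambda\E F,\qquad 1/r_{S-v}(u)=1+\lambda\E[F-a_v\mid v\in U].
\]
These differ by at most $\sqrt{k\lambda/r_S(u)}$, as required.
\end{IEEEproof}

In a typical host we can solve~\eqref{eq:rec} by linearizing it. Let $M$ be the symmetric matrix indexed by $S$ with $M_{uv}=1/D$ if $u\cup v\in K(S)$, and $M_{uv}=0$ otherwise.

\begin{lemma}\label{lem:lin}
Let $\delta>0$ be sufficiently small, let $S$ be $\delta$-typical, and let $0\le t\le1$. Then $I+tM\succeq\frac12I$, and $\|\phi\|_\infty\le C\|(I+tM)\phi\|_\infty$ for all $\phi\in\mathbb R^S$.
\end{lemma}
\begin{IEEEproof}
For a ridge $R$, let $A_R$ be the restriction of $DM$ to the faces containing $R$. It is the adjacency matrix of a graph with $(\theta\pm\delta)n$ vertices, degrees $(\theta^{k-1}\pm\delta)n$ and codegrees $(\theta^{2k-3}\pm\delta)n$. Hence the square of $A_R-\theta^{k-2}\mathbf 1\mathbf 1^{\mathsf T}$ has off-diagonal entries $O(\delta n)$ and diagonal entries at most $n$. It follows that $A_R\succeq-O(\sqrt\delta)nI$. Since $DM=\sum_RA_R$ and each face contains $k-1$ ridges, the first claim follows.

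Let $\psi=(I+tM)\phi$. For a set $J$ of at most $k-1$ points, put
\[
 \|\phi\|_J^2=n^{|J|-k+1}\sum_{v\in S,\,v\supseteq J}\phi_v^2.
\]
The principal submatrix of $I+tM$ on the faces containing $J$ has an inverse of norm at most $2$. For $v\supseteq J$, the remaining terms of $(M\phi)_v$ are $\chi^x_v=D^{-1}\sum_y\phi_{v-x+y}$ for $x\in J$, where the sum is over $v+y\in K(S)$. For fixed $x$, each face $v-x+y$ arises from at most $k$ pairs $(v,y)$. So Cauchy--Schwarz gives $\|\chi^x\|_J\le C\|\phi\|_{J-x}$. Therefore
\[
 \|\phi\|_J\le2\|\psi\|_\infty+2C\sum_{x\in J}\|\phi\|_{J-x}.
\]
Induction on $|J|$ completes the proof, since $\|\phi\|_v=|\phi_v|$ for $v\in S$.
\end{IEEEproof}

\begin{lemma}\label{lem:typ}
For every $\eps>0$ there is $\delta>0$ such that, for large $n$, the model with fugacity $\theta$ on any $\delta$-typical host $S$ satisfies:
\begin{enumerate}
\item[(a)] $r_v=(1\pm\eps)kp$ for all $v\in S$;
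\item[(b)] $\Var\sum a_vX_v\ge(1-\eps)\sum r_va_v^2$ for all $a\in\mathbb R^S$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We may assume that $\eps$ is small. For $0\le\lambda\le\theta$, let $q\in(0,1]$ solve $q+\lambda Dq^k=1$. At $\lambda=\theta$ we have $q=(1+o(1))kp$. The product $\lambda q=(1-q)/(Dq^{k-1})$ increases with $\lambda$, so it is always $O(p)$.

Write $r_v=q(1+\phi_v)$ at fugacity $\lambda$, and suppose that $\|\phi\|_\infty\le\eps$. A bounded number of applications of Lemma~\ref{lem:any}(c) gives $\rho_S(\partial e)=(1+O(\sqrt p))\prod_{u\in\partial e}r_u$. Substituting this in~\eqref{eq:rec} and expanding, we obtain
\[
 \|(I+(1-q)M)\phi\|_\infty=O(\eps^2+\delta+\sqrt p).
\]
For small $\delta$, Lemma~\ref{lem:lin} then gives $\|\phi\|_\infty\le\eps/2$. The vector $\phi$ is continuous in $\lambda$ and vanishes at $\lambda=0$. So this bound persists up to $\lambda=\theta$, proving (a).

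For (b), put $\bar r=kp$, so that $\theta D\bar r^k=1$. After decreasing $\delta$, part (a) applies to $S$ with any $2k$ faces removed. Thus $\rho_S(T)=(1+O(\eps))\bar r^{|T|}$ whenever $|T|\le2k$. Define
\[
 b=(I+M)^{-1}a,\qquad z_e=\sum_{v\in\partial e}b_v,\qquad
 m_v=\frac1D\sum_{e\supset v}z_e,\qquad s_v^2=\frac1D\sum_{e\supset v}z_e^2,
\]
with $e$ ranging over $K(S)$. Then $\|b\|_2\le2\|a\|_2$, $m_v=a_v+O(\delta|b_v|)$, and $\sum s_v^2=O(\|a\|_2^2)$.

Take $g_e=-\bar rz_e$ in~\eqref{eq:psi}. Two blocks through $v$ have no other common face, so
\[
 \E[G_v\mid v\in U]=-m_v+O(\eps s_v),\qquad
 \E[G_v^2\mid v\in U]=m_v^2+O((\eps+p)s_v^2).
\]
For $\delta\le\eps$, the second sum in~\eqref{eq:psi} therefore has expectation $O(\eps p\|a\|_2^2)$. The third has expectation $O(\bar r^{k+2}\sum z_e^2)=O(p^2\|a\|_2^2)$. Lemma~\ref{lem:boch} gives (b) with $O(\eps)$ in place of $\eps$, which suffices.
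\end{IEEEproof}

From now on, $Z$, $\rho$ and $r$ refer to fugacity $\theta$.

\begin{lemma}\label{lem:gain}
There are $\delta_0,c>0$ such that $Z(S\cup A)\ge n^{c|A|}Z(S)$ whenever $S$ is $\delta_0$-typical and $A$ is a set of at least $\sqrt n$ faces outside $S$.
\end{lemma}
\begin{IEEEproof}
Choose $\delta_0$ so that, whenever $\Delta(T)\le\delta_0n$, two things hold. First, $r_{S\setminus T}\ge p$ everywhere, by Lemma~\ref{lem:typ}. Second, every face lies in at least $D/2$ blocks whose other faces belong to $S\setminus T$.

Let $\gamma>0$ be a sufficiently small constant. Random sampling gives $A'\subseteq A$ with $m:=|A'|\ge\gamma|A|/2$ and $\Delta(A')\le2\gamma n$. For each $v\in A'$ in turn, choose uniformly a block $v+y$ whose other faces lie in $S\setminus T$, where $T$ is the set of faces of $S$ used so far. Abort if $\Delta(T)$ exceeds $\delta_0n$.

A step uses at most two faces through a given ridge $R$, and only if $R\subset v+y$. At most $2\gamma n$ steps have $R\subset v$. At most $2k\gamma n^2$ steps have $|R\setminus v|=1$, and each of them picks the missing point with conditional probability at most $2/D$. By Chernoff's bound, the process succeeds with probability at least $1/2$.

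Each outcome has probability at most $(2/D)^m$, so there are at least $\frac12(D/2)^m$ successful outcomes. The extensions of one outcome by blocks of $K(S\setminus T)$ have total weight $\theta^mZ(S\setminus T)\ge(\theta p^{k-1})^mZ(S)$. Different outcomes have different extensions. Since $Dp^{k-1}=\Omega(n^{1/k})$, the lemma follows.
\end{IEEEproof}

\section{Degrees of a uniformly random packing}\label{sec:deg}
In the rest of the paper, $P$ is a uniformly random packing and $U$ is its leave. The \emph{cells} of $P$ are the sets $\partial e$ for $e\in P$ and the singletons of $U$. They partition the faces.

\begin{lemma}\label{lem:leave}
Fix a sufficiently small $\delta>0$. There is a set $W=W(P)\subseteq U$ with $\Delta(U\setminus W)\le\delta n$ such that, with constants depending also on $\delta$:
\begin{enumerate}
\item[(a)] $\Prb(T\subseteq U\setminus W)\le4(Cp)^{|T|}$ for every set $T$ of faces;
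\item[(b)] $\Prb(|W|\ge m)\le n^{-cm}$ for every $m\ge1$;
\item[(c)] the thinned host $S'$ is $3k\delta$-typical with probability $1-\ee^{-\Omega(n)}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $h=\lceil\delta n\rceil$. Start with $W=\varnothing$. While $U\setminus W$ has $h$ faces through a common ridge, move them to $W$, following a fixed rule.

Given $P$, mark each cell independently with probability $\theta$, and let $P'$ consist of the unmarked blocks. Let $S^*$ be the union of the marked cells. Fix a set $\mathcal R$ of at most $2k$ ridges. For all but $O(1)$ points $y$, the faces $R+y$ with $R\in\mathcal R$ lie in distinct cells, since each face $R\cup R'$ is covered at most once. At most $2kn$ cells contain such faces, and each affects at most $k$ points $y$. By the bounded differences inequality, $S^*$ is $\delta$-typical with probability $1-\ee^{-\Omega(n)}$.

Let $W_1=W\setminus S^*$, so that $S'\setminus W_1=S^*\cup(U\setminus W)$. Let $\mathcal G$ be the event that this host is $3k\delta$-typical and $|W_1|\ge|W|/2$. As $W$ is empty or has at least $h$ members, $\Prb(\mathcal G\mid P)=1-\ee^{-\Omega(n)}$ for every $P$.

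Fix disjoint sets $A$ and $T$, with $A$ empty or $|A|\ge h/2$. Suppose that $A\cup T\subseteq S'$ and that $S=S'\setminus A$ is $3k\delta$-typical. Lemmas~\ref{lem:any}(b), \ref{lem:typ}(a) and~\ref{lem:gain} give
\[
 \Prb(A\cup T\subseteq U\mid P')=\frac{Z(S)}{Z(S\cup A)}\,\rho_S(T)\le n^{-c|A|}(Cp)^{|T|}.
\]
The right side thus bounds $\Prb(\mathcal G,\,W_1=A,\,T\subseteq U\setminus W)$.

On $\mathcal G$, a set $W_1$ of size $a$ is a union of at most $2a/h$ sets, each consisting of faces through one ridge. So it has at most $(n^k2^n)^{2a/h}=\ee^{O(a)}$ possible values. Summing over them and using $\Prb(\mathcal G\mid P)\ge1/2$ proves (a) and (b). By (b) with $m=h$, the set $W$ is empty with probability $1-\ee^{-\Omega(n)}$, and (c) follows.
\end{IEEEproof}

Lemmas~\ref{lem:typ}(a) and~\ref{lem:leave}(c) give $\E|U|=(1+o(1))p\binom n{k-1}$. By symmetry,
\begin{equation}\label{eq:vac}
 \Prb(v\in U)=(1+o(1))p,
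\end{equation}
in agreement with~\cite{lee26}. We can now determine the degree fluctuations.

\begin{theorem}\label{thm:var}
Fix $k\ge3$. In a uniformly random independent set of $J(n,k)$, any two distinct points $i,j$ satisfy
\[
 \E(d_i-d_j)^2=\frac{2+o(1)}{(k-1)\,(k-1)!}\;n^{k-2-1/k}.
\]
\end{theorem}
\begin{IEEEproof}
Let $\ell$ count the faces of $U$ that contain exactly one of $i,j$. By~\eqref{eq:vac}, we must show that $\E(d_i-d_j)^2=(1+o(1))\E\ell/(k-1)^2$. We have
\[
 (k-1)(d_i-d_j)=\sum_{v\ni j}X_v-\sum_{v\ni i}X_v.
\]
So the lower bound follows by conditioning on $P'$ and applying Lemmas~\ref{lem:typ}(b) and~\ref{lem:leave}(c).

For the upper bound we reveal less. Let $\Gamma$ consist of the blocks of $P$ containing both $i$ and $j$, and the blocks of $P'$ containing neither. Let $S$ be the set of faces that avoid $i,j$ and are not covered by $\Gamma$. Let $H$ be the set of blocks of $P$ containing exactly one of $i,j$. Summing over the deleted blocks that avoid $i,j$ shows that, given $\Gamma$, the law of $H$ is
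\[
 \mu(H)\propto Z(S\setminus\partial H),
\]
on the downward closed family of those $H$ for which $\Gamma\cup H$ is a packing. This law is invariant under exchanging $i$ and $j$. Hence $L=d_i-d_j$ has conditional mean zero, and it suffices to bound its variance under $\mu$.

For \emph{every} $H$ in the support, $\Delta(S\cap\partial H)\le2$. For the same reason, $S$ differs from the restriction of $S'$ to $[n]\setminus\{i,j\}$ by a set with $\Delta\le2$. By Lemma~\ref{lem:leave}(c), with probability $1-\ee^{-\Omega(n)}$ over $\Gamma$, all the hosts $S\setminus\partial H$ on these $n-2$ points satisfy Lemma~\ref{lem:typ} with $\eps=1/k$. The other values of $\Gamma$ contribute $o(1)$ to $\E L^2$.

Fix such a $\Gamma$ and any $H$, and let $r,\rho$ refer to $S\setminus\partial H$. Put $\mathcal B(a)=\sum_{u\ne v}\rho(\{u,v\})a_ua_v$. Lemmas~\ref{lem:any}(a) and~\ref{lem:typ}(b) say that
\begin{equation}\label{eq:two}
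 \Big(\sum r_va_v\Big)^2-\frac1k\sum r_va_v^2\;\le\;\mathcal B(a)\;\le\;\Big(\sum r_va_v\Big)^2.
\end{equation}
A block that can be added to $H$ has the form $v+x$ with $x\in\{i,j\}$, and $w_{v+x}=r_v$. For two such blocks, $w_{u+x,v+x'}=\rho(\{u,v\})$, except that it is zero when $u=v$, or when $x=x'$ and $u\cap v$ is a ridge.

Let $g$ vanish on the blocks that cannot be added. For $x\in\{i,j\}$ and a ridge $R$ avoiding $i,j$, define
\[
 \bar g_v=g_{v+i}+g_{v+j},\qquad g^{R,x}_v=g_{v+x}\mathbf 1_{\{v\supset R\}},\qquad G_{R,x}=\sum_vr_vg^{R,x}_v.
\]
Then $\sum w_{ef}g_eg_f=\mathcal B(\bar g)-\sum_{R,x}\mathcal B(g^{R,x})$. Both halves of~\eqref{eq:two} now give
\[
 Q_H(g)\ge\Big(1-\frac{k-1}k\Big)\sum_ew_eg_e^2+\sum_{R,x}G_{R,x}^2\ge\sum_{R,x}G_{R,x}^2.
\]
Also, $\sum_ew_eg_e\nabla_eL=\frac1{k-1}\sum_R(G_{R,i}-G_{R,j})$, and $G_{R,x}=0$ unless the face $R+x$ is uncovered. Maximizing over each $G_{R,x}$ separately yields $\Psi_H(g)\le\ell/(k-1)^2$. Lemma~\ref{lem:boch} completes the proof.
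\end{IEEEproof}

Let $\Pi$ be the orthogonal projection onto the vectors with coordinate sum zero. Theorem~\ref{thm:var} implies
\begin{equation}\label{eq:l2}
 \E\|\Pi d\|_2^2=\frac1n\sum_{i<j}\E(d_i-d_j)^2=O(n\sigma^2).
\end{equation}

\section{The proportion of recovery balanced matroids}\label{sec:main}
Fix a small $\delta=\delta(k)$ in Lemma~\ref{lem:leave}. Independently of $P$, let $Y$ contain each block independently with probability $\gamma p$, where $0<\gamma\le1$ is a constant. Let $U^+$ be the leave of $P\setminus Y$, and let $Y_0$ be the subgraph of $J(n,k)$ induced on $Y\cap K(U^+)$.

Given $(Y,P\setminus Y)$, the set $P\cap Y$ is a uniformly random independent set of $Y_0$. In particular, its restrictions to the components of $Y_0$ are independent. The next lemma will supply many small components. Its proof uses the standard device of maximal disjoint families; see~\cite{jr}.

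\begin{lemma}\label{lem:book}
There are a constant $\kappa\ge1$, independent of $\gamma$, and a set of faces $B\supseteq W$, determined by $(P,P\cap Y)$, such that every face lies in at most $\kappa/p$ blocks whose other faces belong to $U^+\setminus B$. Moreover,
\[
 \Prb(B\ne\varnothing)=o(1),\qquad \Prb(|B|>n\log^3n)=n^{-\omega(n)}.
\]
\end{lemma}
\begin{IEEEproof}
Let $h=\lceil C'/p\rceil$ for a large constant $C'$. A \emph{book} is a face together with $h$ blocks containing it. Its \emph{pages} are the $(k-1)h$ other faces of these blocks. A family of books is \emph{present} if all its pages lie in $U^+\setminus W$ and in pairwise different cells.

Summing over the pages that lie in $U$ and using Lemma~\ref{lem:leave}(a), a given family of $t$ books is present with probability at most $4(Cp+p)^{(k-1)ht}$. Since $np^{k-1}=1/p$, some family of $t$ books is present with probability at most
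\[
 4\Big(n^{k-1}(\ee n/h)^h(Cp+p)^{(k-1)h}\Big)^t\le4\ee^{-ht}.
\]
Choose a maximal present family, say of $t$ books. Let $B$ be the union of $W$ and the cells of its pages. Then $|B|\le|W|+k^2ht$, and both probability estimates follow from the display and Lemma~\ref{lem:leave}(b).

Suppose that a face $v$ lies in more than $kh$ blocks whose other faces belong to $U^+\setminus B$. At least $kh$ of these blocks are outside $P$, and each of those has its faces in distinct cells. For $y\ne y'$, the faces $v-x+y$ and $v-x'+y'$ share a cell only if $x=x'$ and $v-x+y+y'\in P$. So each block conflicts in this way with at most $k-1$ others. A greedy choice gives a further book, contradicting maximality.
\end{IEEEproof}

From now on, $\gamma=1/(4k^3\kappa)$.

\begin{proposition}\label{prop:up}
We have $\Prb(P\text{ is regular})\le\sigma^{-n}\ee^{O(n)}$.
\end{proposition}
\begin{IEEEproof}
Let $\mathcal T$ be the set of isolated vertices of $Y_0$. Give the points independent uniform labels $\omega_x\in[0,1]$. Let $t_x$ count the blocks of $\mathcal T$ whose largest label is at $x$.

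Given $(Y,P\setminus Y,\omega)$, the blocks of $\mathcal T$ belong to $P$ according to independent fair coins. Expose the other components first, and then expose the coins in decreasing order of largest label. The $t_x$ coins belonging to $x$ are the last ones that affect $d_x$. So any given degree vector has conditional probability at most $\prod_x(1+t_x)^{-1/2}$. Let $\mathcal E$ be the event $\prod_x(1+t_x)\ge(c\sigma^2)^n$, for a small constant $c$. There are at most $n^k$ constant degree vectors, so
\begin{equation}\label{eq:regE}
 \Prb(P\text{ is regular},\,\mathcal E)\le\sigma^{-n}\ee^{O(n)}.
\end{equation}

By Lemma~\ref{lem:leave}(a,b) and a union bound over sets of faces, $|U|=O(pn^{k-1})$ except with probability $n^{-\omega(n)}$. If $P$ is regular with such a leave, all its degrees are $\Theta(n^{k-2})$. Then, with conditional probability $1-o(1)$, every point $x$ lies in $m_x=\Theta(\sigma^2)$ blocks of $P\cap Y$. Fix $(P,P\cap Y)$ with these properties and with $|B|\le n\log^3n$. By Lemma~\ref{lem:book} and~\eqref{eq:regE}, it suffices to show that $\mathcal E$ then has conditional probability at least $1/2$.

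A block of $P\cap Y$ belongs to $\mathcal T$ unless $Y$ contains a neighbor of it from $K(U^+)\setminus P$. Each such block is adjacent to at most $k$ blocks of $P$. The $m_x$ blocks at $x$ have at most $k\kappa m_x/p$ such neighbors with no face in $B$. By Chernoff's bound and the choice of $\gamma$, with probability $1-o(1)$ these neighbors exclude at most $m_x/2$ blocks at each point $x$.

At most $|B|\Delta(U^+)\le n^{k-5/4}$ blocks of $K(U^+)$ have a face in $B$. For $k\ge4$ this uses only $\Delta(U^+)\le n$. For $k=3$ the ridges are points, and regularity gives $\Delta(U^+)\le2|U|/n+2\max_xm_x=O(n^{2/3})$. By Markov's inequality, with probability $1-o(1)$ at most $\sigma^2n^{4/5}$ of these blocks lie in $Y$. Then all but $O(n^{4/5})$ points lie in at least $m=\Theta(\sigma^2)$ blocks of $\mathcal T$.

For such a point $x$, select $m$ of these blocks. Given $\omega_x$, the number of them with largest label at $x$ has mean $m\omega_x^{k-1}$. Its variance is at most $kmn^{k-3}=O(m^2n^{-2/3})$, because two points lie in at most $n^{k-3}$ blocks of a packing. Chebyshev's inequality, applied when $\omega_x\ge1/\log n$, gives $t_x\ge m\omega_x^{k-1}/2$ except with probability $O(1/\log n)$. Hence
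\[
 \E_\omega\max\Big\{0,\log\frac m{1+t_x}\Big\}=O(1).
\]
The exceptional points contribute $O(n^{4/5}\log n)$ to the sum of these quantities. Markov's inequality for that sum finishes the proof.
\end{IEEEproof}

For the lower bound we need the following result of Gurvits.

\begin{theorem}[{special case of \cite[Corollary~3.6]{gurvits}}]\label{thm:gur}
Let $f(x_1,\dots,x_n)$ be a product of nonzero linear forms with nonnegative coefficients, and let $\alpha_1,\dots,\alpha_n$ be positive integers. The coefficient of $x^\alpha$ in $f$ is at least
\[
 \prod_i\frac{\alpha_i^{\alpha_i}\ee^{-\alpha_i}}{\alpha_i!}\cdot\inf_{x>0}\frac{f(x)}{x^\alpha}.
\]
\end{theorem}

\begin{proposition}\label{prop:low4}
If $k\ge4$, then $\Prb(P\text{ is regular})\ge\sigma^{-n}\ee^{-O(n)}$.
\end{proposition}
\begin{IEEEproof}
Here $\sigma^2/n\ge n^{3/4}$. A \emph{star} is a component of $Y_0$ isomorphic to $K_{1,k}$. A star with center $e$ \emph{serves} the pair $i<j$ if $e-j+i$ is one of its leaves. We first show that, with probability $1-o(1)$, every pair is served by $\Omega(\sigma^2/n)$ stars.

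We may assume that $W=\varnothing$. Then each point lies in at most $\delta n^{k-2}$ faces of $U$. Fix $i<j$, and consider the blocks $e=f-i+j$ with $f\in P$, $i\in f$ and $j\notin f$. They form a packing disjoint from $P$, and their uncovered faces contain $j$. As $\delta$ is small, $\Omega(n^{k-2})$ of them have all their faces covered. Such an $e$ has a set $N(e)$ of exactly $k$ neighbors in $P$. Each block of $P$ lies in at most $k$ of these sets. So we can select a family $\mathcal C$ of $\Omega(n^{k-2})$ such blocks with pairwise disjoint sets $N(e)$.

Call $e\in\mathcal C$ \emph{ready} if $\{e\}\cup N(e)\subseteq Y$. These events are independent and have probability $(\gamma p)^{k+1}$. So $\Omega(\sigma^2/n)$ blocks are ready, except with probability $\ee^{-\Omega(\sigma^2/n)}$.

Reveal $Y\cap(P\cup\mathcal C)$, and assume that $B=\varnothing$. A \emph{rival} of a ready $e$ is a block of $K(U^+)$, other than $e$, that is adjacent to a member of $N(e)$. Rivals lie outside $P\cup\mathcal C$. Each ready block has at most $k^2\kappa/p$ rivals, and each block is a rival of at most $k$ ready blocks. By Chernoff's bound and the choice of $\gamma$, at least half of the ready blocks have no rival in $Y$, except with probability $\ee^{-\Omega(\sigma^2/n)}$. For each of them, $\{e\}\cup N(e)$ is a star serving $i<j$. A union bound over the pairs proves the claim.

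By~\eqref{eq:l2}, with probability at least $1/2$ the pair $(Y,P\setminus Y)$ has this property and also gives $\|\Pi d\|_2^2$ conditional expectation $O(n\sigma^2)$. Condition on such a pair. A star serves at most $k$ pairs, so Hall's theorem assigns to each pair $\Omega(\sigma^2/n)$ stars of its own. Set aside $n$ stars, taken from different pairs, as a reserve.

Call a remaining star, with center $e$ and assigned pair $i<j$, \emph{active} if $P$ meets it in exactly $\{e\}$ or $\{e-j+i\}$. This happens independently with probability $2/(2^k+1)$. So, with probability $1-o(1)$, every pair has at least $2s$ active stars, for an integer $s=\Theta(\sigma^2/n)$.

Reveal which stars are active. Then reveal everything except the reserve and the binary choices in the first $2s$ active stars of each pair. The reserve contributes a vector of norm $O(n)=O(\sigma\sqrt n)$ to $d$. By Jensen's and Markov's inequalities, with probability at least $1/2$ the conditional mean of $\Pi d$ now has norm $O(\sigma\sqrt n)$, whatever the state of the reserve. Some state of the reserve makes $|P|$ divisible by $n$, and it occurs with probability $(2^k+1)^{-n}$. In that case
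\[
 d=z+\sum_{i<j}\xi_{ij}(\mathbf 1_i-\mathbf 1_j),
\]
where the $\xi_{ij}+s$ are independent $\mathrm{Bin}(2s,1/2)$ variables. The vector $b=-\Pi z$ is integral and satisfies $\|b\|_2^2=O(n\sigma^2)$.

The probability that $d$ is constant is the coefficient of $x^\alpha$ in
\[
 f(x)=\prod_{i<j}\Big(\frac{x_i+x_j}2\Big)^{2s},\qquad\text{where }\alpha_i=s(n-1)+b_i=\Theta(\sigma^2).
\]
Put $u_{ij}=(b_i-b_j)/(2sn)=O(\sqrt n/\sigma)=o(1)$. The weighted AM--GM inequality gives
\[
 \frac{x_i+x_j}2\ge\ee^{-4u_{ij}^2}\,x_i^{1/2+u_{ij}}x_j^{1/2-u_{ij}}.
\]
Multiplying these inequalities, $f(x)/x^\alpha\ge\exp(-2\|b\|_2^2/(sn))=\ee^{-O(n)}$. By Theorem~\ref{thm:gur} and Stirling's formula, the coefficient is at least $\sigma^{-n}\ee^{-O(n)}$.
\end{IEEEproof}

In rank three there are too few stars to serve every pair. We use instead a counting form of the alternating-path exchange of Andersen, Hilton and Mendelsohn~\cite{ahm}.

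\begin{proposition}\label{prop:low3}
If $k=3$, then $\Prb(P\text{ is regular})\ge\sigma^{-n}\ee^{-O(n)}$.
\end{proposition}
\begin{IEEEproof}
The triples containing exactly one of $i,j$ define two edge-disjoint matchings on $[n]\setminus\{i,j\}$. Their union consists of alternating paths and cycles. Exchanging $i$ and $j$ along any component gives a packing, and preserves $d_i+d_j$ and all other degrees. Within a class of packings related by these exchanges, $d_i-d_j$ is a sum of independent uniform signs, one for each path of odd length. Hence
\[
 \Prb(d=a-\mathbf 1_i+\mathbf 1_j)\ge\Prb(d=a)\qquad\text{whenever }a_i\ge a_j+2.
\]
So, among the degree vectors with a given sum divisible by $n$, the constant one is the most likely.

Adding a block gives $\E|K(U)|=\E|P|\le n^2/6$. By~\eqref{eq:vac}, \eqref{eq:l2} and Markov's inequality, at least half of all packings satisfy
\[
 |P|\ge n^2/7,\qquad |K(U)|\le n^2,\qquad \|\Pi d\|_1=O(n\sigma).
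\]
Keep those for which $|P|$ has the most common residue $t$ modulo $n$, and delete $t$ blocks from each in every possible way. At most $n^2+3tn\le4n^2$ blocks can be added to a resulting packing. Therefore the resulting packings form a proportion at least
\[
 \frac1{2n}\binom{\lceil n^2/7\rceil}t\Big/\binom{4n^2}t\ge\ee^{-O(n)}
\]
of all packings. Their sizes are divisible by $n$, and they satisfy $\|\Pi d\|_1=O(n\sigma)$. There are at most $\sigma^n\ee^{O(n)}$ such degree vectors. One of them has probability at least $\sigma^{-n}\ee^{-O(n)}$, and hence so does the constant vector with the same sum.
\end{IEEEproof}

Together, these propositions give our main result.

\begin{theorem}\label{thm:main}
For every fixed $k\ge3$ there are constants $c_k,C_k>0$ such that, for all sufficiently large $n$,
\[
 c_k^{\,n}\,n^{-(k-2-1/k)n/2}\le\beta(n,k)=\beta(n,n-k)\le C_k^{\,n}\,n^{-(k-2-1/k)n/2}.
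\]
\end{theorem}
\begin{IEEEproof}
By Proposition~\ref{prop:dict}, $\beta(n,k)$ is the probability that $P$ is regular. The bounds are Propositions~\ref{prop:up}--\ref{prop:low3}. Complementation is an isomorphism from $J(n,k)$ to $J(n,n-k)$ that preserves regularity, which gives the equality.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:main} determines $\log\beta(n,k)$ up to an additive $O(n)$. We have not determined the linear term. The proof also needs the rank or corank to be fixed, so it gives no lower bound for ranks near $n/2$. Like the estimate in~\cite{source}, it counts sparse paving matroids without regard to representability.
\end{remark}

\begin{thebibliography}{99}
\bibitem{cover} D. Bar-Lev, O. Sabary, R. Gabrys, and E. Yaakobi, ``Cover your bases: How to minimize the sequencing coverage in DNA storage systems,'' \emph{IEEE Trans. Inf. Theory}, 2025.
\bibitem{gruica} A. Gruica, D. Bar-Lev, A. Ravagnani, and E. Yaakobi, ``A combinatorial perspective on random access efficiency for DNA storage,'' \emph{IEEE Trans. Inf. Theory}, 2025.
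\bibitem{source} D. Bar-Lev, H. H. L\'opez, G. L. Matthews, and F. Salizzoni, ``A matroidal framework for random access in linear codes,'' arXiv:2610.28820, 2026.
\bibitem{hpp} R. van der Hofstad, R. Pendavingh, and J. van der Pol, ``The number of partial Steiner systems and $d$-partitions,'' arXiv:1811.11810.
\bibitem{lee26} H. Lee, ``Matching statistics in regular hypergraphs and applications,'' arXiv:2611.17197, 2026.
\bibitem{kahnkim} J. Kahn and J. H. Kim, ``Random matchings in regular graphs,'' \emph{Combinatorica}, vol.~18, 1998.
\bibitem{lee24} H. Lee, ``Random matchings in linear hypergraphs,'' arXiv:2406.06421.
\bibitem{kl} Yu. Kondratiev and E. Lytvynov, ``Glauber dynamics of continuous particle systems,'' arXiv:math/0306252.
\bibitem{bcdp} A.-S. Boudou, P. Caputo, P. Dai Pra, and G. Posta, ``Spectral gap estimates for interacting particle systems via a Bochner-type identity,'' arXiv:math/0505533.
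\bibitem{kko} Yu. Kondratiev, T. Kuna, and N. Ohlerich, ``Spectral gap for Glauber type dynamics for a special class of potentials,'' \emph{Electron. J. Probab.}, vol.~18, 2013.
\bibitem{cccyz} X. Chen, Z. Chen, Z. Chen, Y. Yin, and X. Zhang, ``Rapid mixing on random regular graphs beyond uniqueness,'' arXiv:2504.03406.
\bibitem{bpp} N. Bansal, R. Pendavingh, and J. van der Pol, ``On the number of matroids,'' \emph{Combinatorica}, vol.~35, 2015.
\bibitem{cfyz} X. Chen, W. Feng, Y. Yin, and X. Zhang, ``Rapid mixing of Glauber dynamics via spectral independence for all degrees,'' in \emph{Proc. FOCS}, 2021.
\bibitem{keevash} P. Keevash, ``The existence of designs,'' arXiv:1401.3665.
\bibitem{jr} S. Janson and A. Ruci\'nski, ``The infamous upper tail,'' \emph{Random Structures Algorithms}, vol.~20, 2002.
\bibitem{gurvits} L. Gurvits, ``On multivariate Newton-like inequalities,'' arXiv:0812.3687.
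\bibitem{ahm} L. D. Andersen, A. J. W. Hilton, and E. Mendelsohn, ``Embedding partial Steiner triple systems,'' \emph{Proc. London Math. Soc.}, vol.~41, 1980.
\end{thebibliography}

\end{document}
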